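# Monotonic Absorption of Path Abstraction by the Sum-Star Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path abstraction replaces the paths of a discrete-time Markov chain (DTMC) through a set of states by single transitions. Hartmanns and Modderman proved in 2025 that it is monotonically absorbing: abstracting over a set and then over a superset gives the same chain as abstracting over the superset alone. Their proof takes several pages of combinatorics on words. In this paper, we give a short, self-contained proof of the same theorem, for every finite substochastic DTMC and every pair of nested sets of states. We show that the transition matrix of an abstraction is a product of three matrices. The theorem then reduces to the identity $(X+Y)^*=(X^*Y)^*X^*$, whose proof is a regrouping of terms. No matrix is inverted, and sets in which the chain can stay forever need no separate treatment.

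## 1 Introduction

In this paper, we examine why reachability probabilities in a discrete-time Markov chain (DTMC) can be computed one set of states at a time. Given a DTMC $M$ and a set $A$ of its states, the *path abstraction* $M-A$ lets the chain jump from the state where it enters $A$ to the first state it visits after leaving $A$. Ábrahám et al. [1] introduced this operation for model checking and counterexample refinement, applying it along the strongly connected components (SCCs) of $M$.

Hartmanns and Modderman [6] defined path abstraction over arbitrary sets of states. Their main theorem [6, Thm. 3], *monotonic absorption*, says that every finite substochastic DTMC $M$ satisfies
$$(M-A)-B=M-B\qquad\text{whenever }A\subseteq B.$$
They prove it by comparing the two sides on every word over the state space. This requires a theory of a reduction operator on words, of the prefix-minimal parts of its preimages, and of the way these parts fit together for two nested sets.

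*Our contribution.* In Sec. 3, we prove the theorem at full strength from the definitions of [6], which we recall in Secs. 2 and 3.1. We use none of the results of [6]. We first show that $M-A$ has the transition matrix $DX^*W$. Here $X$ holds the transitions inside $A$, $W$ holds all other transitions, $X^*=\sum_kX^k$, and the diagonal matrix $D$ discards the states of $A$ that are not entry points. This formula also shows that $M-A$ is well defined. Applying it twice turns the theorem into a one-line matrix calculation. In Sec. 4, we recall the consequence for model checking. App. B compares the two proofs step by step.

*Related approaches.* The closest work is [6] and its two sequels. The extension to Markov reward models [7] invokes the DTMC theorem and reuses its lemmas on words. The Isabelle/HOL formalisation [8] follows the original proof, whose length it puts at about six pages. We know of no other proof of the theorem.

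Our tools are classical. The *sum-star identity* is one of Conway's axioms for regular algebra [2]; see [4] for semirings. The product $X^*W$ is the usual formula for removing $\varepsilon$-transitions from a weighted automaton [5, 10], with the transitions inside $A$ in the role of $\varepsilon$-transitions. Elimination in stages is also familiar from the quotient formula for Schur complements [3] and from stochastic complementation [9]. Those constructions invert a block and delete all of its states. Path abstraction retains the entry points of $A$, and the block in question may be singular. What we add is the matrix form of path abstraction and the observation that $D$ cancels in a nested abstraction.

## 2 Background

Fix a finite set $S$ of states and an initial state $a\in S$. Matrices are indexed by $S\times S$ and have entries in $[0,\infty]$, with $0\cdot\infty=0$. We write $\mathbf 1$ for the identity matrix, and we set
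$$X^*:=\mathbf 1+X+X^2+\cdots.$$
Since all terms are nonnegative, sums may be regrouped freely and products distribute over infinite sums. A matrix is *substochastic* if each of its rows sums to at most $1$.

### 2.1 Words and Their Steps

Let $S^*$ and $S^+$ be the sets of finite and of nonempty finite words over $S$. A word $z$ has length $|z|$ and letters $z_1,\dots,z_{|z|}$. Its *steps* are the pairs $(z_i,z_{i+1})$, and $z_{i+1}$ is the *target* of that step. For $R\subseteq S^+$, let $R^{\leqslant}$ consist of the words of $R$ that have no proper prefix in $R$.

Given $A\subseteq S$, call a step *silent* if it lies in $A\times A$, and *visible* otherwise. For $z\in S^+$, the word $z-A$ consists of $z_1$ followed by the targets of the visible steps of $z$, in order. This is the operation of [6, Sec. 2.1]: it shortens each maximal run of letters from $A$ to its first letter. We write $x+A:=\{z\in S^+\mid z-A=x\}$.

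### 2.2 Discrete-Time Markov Chains

**Definition 1.** A (substochastic) ***DTMC*** is a pair $M=(\mathbf P,a)$ where $\mathbf P\colon S^+\to[0,1]$ has the form
$$\mathbf P(x)=\prod_{i=1}^{|x|-1}T(x_i,x_{i+1})$$
for a substochastic matrix $T$, the *transition matrix* of $M$. We write $\mathcal M(S,a)$ for the set of these pairs. For $R\subseteq S^+$, we set $\mathbf P(R):=\sum_{z\in R^{\leqslant}}\mathbf P(z)$.

In [6], the product form is stated through the equivalent rules $\mathbf P(s)=1$ and $\mathbf P(xsy)=\mathbf P(xs)\mathbf P(sy)$. Two members of $\mathcal M(S,a)$ are equal exactly when their transition matrices are. Below, $M=(\mathbf P,a)$ is any member of $\mathcal M(S,a)$, and $T$ is its transition matrix.

*Example 1.* Let $M_e$ have states $1,\dots,5$, initial state $1$, and transition matrix
$$T=\begin{pmatrix}0&1&0&0&0\\ \frac14&0&\frac12&\frac14&0\\ 0&\frac12&0&0&\frac12\\ 0&0&0&1&0\\ 0&0&0&0&1\end{pmatrix}.$$
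The word $z=1235$ has probability $\frac14$. For $A=\{2,3,4\}$, its only silent step is $(2,3)$, so $z-A=125$.

## 3 Path Abstraction via the Matrix Star

We need one classical fact about the star [2, 4], and we include its proof.

**Lemma 1 (sum-star identity).** *All matrices $X,Y$ with entries in $[0,\infty]$ satisfy $(X+Y)^*=(X^*Y)^*X^*$.*

*Proof.* Multiplying out, $(X+Y)^*$ has one term for each finite sequence of factors $X$ and $Y$. The terms with exactly $k$ factors $Y$ are $X^{i_0}YX^{i_1}\cdots YX^{i_k}$ with $i_0,\dots,i_k\geqslant0$, and they add up to $(X^*Y)^kX^*$. Now sum over $k$. ∎

### 3.1 Path Abstraction

**Definition 2** ([6, Def. 6])**.** The *interior* of $A\subseteq S$ in $M$ is
$$A_0^M:=\{s\in A\setminus\{a\}\mid T(r,s)=0\text{ for all }r\in S\setminus A\}.$$
The ***path abstraction*** of $M$ over $A$ is $M-A:=(\mathbf P_A,a)$, where
$$\mathbf P_A(x):=\begin{cases}1&\text{if }|x|=1,\\ 0&\text{if }|x|\geqslant2\text{ and some letter of }x\text{ lies in }A_0^M,\\ \mathbf P(x+A)&\text{otherwise.}\end{cases}$$
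We abbreviate $(\cdots(M-A_1)\cdots)-A_n$ to $M-(A_1,\dots,A_n)$.

The *mask* of $A$ in $M$ is the diagonal matrix with diagonal entry $0$ at the states of $A_0^M$ and $1$ at all other states. Directly from the definition of the interior,
$$T(r,s)=0\qquad\text{whenever }s\in A_0^M\text{ and }(r,s)\notin A\times A.\tag{1}$$

**Lemma 2.** *Let $A\subseteq S$ have mask $D$ in $M$. Write $T=X+W$, where $X$ keeps the entries of $T$ in $A\times A$ and $W$ keeps all others. Then $M-A\in\mathcal M(S,a)$, and its transition matrix is $DX^*W$.*

*Proof (sketch).* Each step of $x$ expands, in a word of $(x+A)^{\leqslant}$, into any number of silent steps followed by a visible one. This gives $X^*W$, and $D$ removes the interior. The full proof is in App. A.

*Example 2.* In $M_e$, the set $A=\{2,3,4\}$ has interior $\{3,4\}$. Row $2$ of $X^*$ is $(0,\frac43,\frac23,\infty,0)$. The infinite entry does no harm, because row $4$ of $W$ is zero. Thus $M_e-A$ has the transitions $2\to1$ and $2\to5$, each with probability $\frac13$, together with the unchanged transitions $1\to2$ and $5\to5$.

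### 3.2 Monotonic Absorption of Path Abstraction

**Theorem 1** ([6, Thm. 3])**.** *Let $M\in\mathcal M(S,a)$ and $A\subseteq B\subseteq S$. Then $M-(A,B)=M-B$.*

*Proof.* Let $D$ and $E$ be the masks of $A$ and $B$ in $M$. Write $T=X+Y+Z$, where $X$ keeps the entries in $A\times A$, $Y$ keeps the other entries in $B\times B$, and $Z$ keeps the rest. Since $A_0^M\subseteq B_0^M$ by definition, and by (1), respectively, we have
$$ED=E\qquad\text{and}\qquad YD=Y.\tag{2}$$

By Lemma 2, $M-A$ has the transition matrix $T'=DX^*Y+DX^*Z$. In block form with respect to $B$ and $S\setminus B$, with $\bullet$ for an arbitrary block,
$$DX^*=\begin{pmatrix}\bullet&0\\0&\mathbf 1\end{pmatrix},\qquad Y=\begin{pmatrix}\bullet&0\\0&0\end{pmatrix},\qquad Z=\begin{pmatrix}0&\bullet\\ \bullet&\bullet\end{pmatrix}.$$
So $DX^*Y$ is the part of $T'$ in $B\times B$, and $DX^*Z$ is the rest. Also, $T'$ and $T$ have the same rows outside $B$. These rows determine the interior of $B$, so $B$ has mask $E$ in $M-A$ too.

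By Lemma 2 for $M-A$ and $B$, the transition matrix of $M-(A,B)$ is therefore
$$E\,(DX^*Y)^*DX^*Z\;=\;E\,(X^*Y)^*X^*Z\;=\;E\,(X+Y)^*Z.$$
The first equality follows from (2), because every $D$ in a term $E(DX^*Y)^kDX^*Z$ comes directly after $E$ or $Y$. The second is Lemma 1. By Lemma 2 for $M$ and $B$, the right-hand side is the transition matrix of $M-B$. ∎

**Corollary 1** ([6, Cor. 1])**.** *If $A_1,\dots,A_n\subseteq K\subseteq S$, then $M-(A_1,\dots,A_n,K)=M-K$.*

*Proof.* Theorem 1, applied to the chain $M-(A_1,\dots,A_{n-1})$ and the sets $A_n\subseteq K$, removes $A_n$ from the sequence. Repeat until only $K$ is left. ∎

*Example 3.* Continue Example 2 with $B=\{1,2,3,4\}$. From state $2$, the chain $M_e-A$ returns to $2$ with probability $\frac13$, and it reaches $5$ without returning with probability $\frac13$. In $M_e$, these probabilities are $\frac12$ and $\frac14$. The transition $1\to5$ thus has probability $\sum_k(\frac13)^k\cdot\frac13=\frac12$ in $M_e-(A,B)$, and $\sum_k(\frac12)^k\cdot\frac14=\frac12$ in $M_e-B$.

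## 4 DTMC Model Checking by Path Abstraction

We recall how the theorem is used in [6, Sec. 4]. Let $K:=\{s\in S\mid T(s,s)<1\}$ be the set of non-absorbing states, and assume $a\in K$. For an absorbing state $g$, Definition 2 gives $\mathbf P_K(ag)=\mathbf P(aK^*g)$. This is the probability of reaching $g$ from $a$, because a path of positive probability to $g$ visits no other absorbing state.

By Corollary 1, we obtain the same value if we first abstract over any finite sequence of subsets of $K$. The subsets may overlap and need not be connected. The SCC-based methods of [1], as formulated in [6], are particular choices of this sequence.

## 5 Conclusion and Future Work

We have derived well-definedness and monotonic absorption of path abstraction from the formula $DX^*W$. Words over $S$ are needed only to match this formula to the original definition, for one abstraction set. The interaction of two nested sets comes down to the two equations (2) and the sum-star identity.

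The calculation uses neither subtraction nor division. It would be interesting to carry it out over a semiring that records rewards alongside probabilities, and to see whether this shortens the reward proofs of [7] and the formalisation [8]. We have not done so here.

## A Proof of Lemma 2

We show that $DX^*W$ is substochastic and that, for all $x\in S^+$,
$$\mathbf P_A(x)=\prod_{i=1}^{|x|-1}(DX^*W)(x_i,x_{i+1}).\tag{3}$$

*Row sums.* Let $e$ be the all-ones column vector, and let $v_k:=\sum_{j<k}X^jWe$. Then $v_0=0$, and $v_k\leqslant e$ implies $v_{k+1}=We+Xv_k\leqslant Te\leqslant e$, entrywise. Hence $DX^*We\leqslant\sup_kv_k\leqslant e$.

*Products.* We follow the three cases of Definition 2. If $|x|=1$, both sides of (3) are $1$.

If $|x|\geqslant2$ and $x$ has a letter $s\in A_0^M$, both sides are $0$. Indeed, row $s$ of $D$ is zero and, by (1), so is column $s$ of $W$. Thus $DX^*W$ vanishes on every step from or to $s$.

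In the remaining case, $D(x_i,x_i)=1$ for all $i$, so we may omit $D$ from (3). A word $z$ lies in $x+A$ exactly when it starts at $x_1$ and its visible steps have the targets $x_2,\dots,x_{|x|}$, in order. Such a $z$ lies in $(x+A)^{\leqslant}$ exactly when its last step is visible: a silent last step can be dropped without changing $z-A$, whereas after a visible last step every proper prefix has too few visible steps.

Cut $z\in(x+A)^{\leqslant}$ after each visible step, with adjacent pieces sharing the letter at the cut. This is a bijection onto the tuples of $|x|-1$ words in which the $i$-th word goes from $x_i$ to $x_{i+1}$ by some number $k\geqslant0$ of silent steps and then one visible step. The probability of $z$ is the product of those of its pieces. For fixed $i$ and $k$, the possible pieces have total probability $(X^kW)(x_i,x_{i+1})$, by the definition of the matrix product. Therefore
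$$\mathbf P_A(x)=\mathbf P(x+A)=\prod_{i=1}^{|x|-1}\sum_{k\geqslant0}(X^kW)(x_i,x_{i+1})=\prod_{i=1}^{|x|-1}(X^*W)(x_i,x_{i+1}).\qquad∎$$

## B Differences between Sec. 3 and the Proof in [6]

The two proofs share the observations that $A_0^M\subseteq B_0^M$ and that abstracting over $A$ preserves the interior of $B$. Our cutting argument in App. A is a form of the factorisation in [6, Thm. 1, part 2]. The table shows how each proof handles the main tasks.

| Task | In [6] | Here |
|---|---|---|
| $\mathbf P_A$ is multiplicative | Thm. 1, parts 1–2, and Lemma 2 | cutting after visible steps |
| Probability masses are bounded | Thm. 2, parts 1–4, and Lemma 2 | $v_{k+1}=We+Xv_k\leqslant e$ |
| Nested abstractions compose | Lemma 1, Thm. 1, parts 3–4, and claim (♣) in App. B | the sum-star identity |
| Removing the interior of $A$ loses nothing | claim (♠) in App. B | $ED=E$ and $YD=Y$ |

We neither use nor reprove the general results of [6] on the masses of arbitrary sets of words and on nested preimages.
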